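# A Short Proof of Minty's Finite-Dimensional Tool-Theorem

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Kirszbraun's Theorem [5] and the Debrunner–Flor Lemma [2] both assert that a finite system of inequalities can be solved in a convex hull. In 1974 Minty [8] brought them under one theorem, and added a second version with an extra inequality intended for coercivity arguments. His proof passes through a lemma on three bilinear forms. It takes a saddle point of an auxiliary function of two vector variables, and so rests on the Minimax Theorem for convex-concave functions. We know of no other published proof of the full theorem. To make it self-contained one must add a proof of that Minimax Theorem, such as Nikaidô's [9], recently simplified by Calder [1], which takes the first variation of a double integral.

In this note both versions are proved directly. We make the worst of the inequalities as good as possible. If it still fails, an averaging identity shows that the inequalities cannot all be tied for worst. Those that are tied can then be solved by induction, and a small step toward their solution improves all of them. There is no saddle point or dual variable, and no separation theorem, fixed-point theorem or differentiation is used. The only existence theorem assumed is that a continuous function on a simplex attains its maximum.

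The ingredients have precedents. Optimizing the worst inequality is the first step in Schoenberg's proof of Kirszbraun's Theorem [10]; see Gutev [4, Section 3] for a recent account. The device of discarding slack inequalities and stepping toward an inductive solution comes from Loomis's proof of the Minimax Theorem for matrix games [7]; see [11, Section 5]. Loomis compares the optimization problems of two players, whereas one problem suffices here. The statement of Lemma 1 is not new: it follows from the Knaster–Kuratowski–Mazurkiewicz Theorem [6], whose convex case was treated by elementary means, and applied to variational inequalities, by Granas and Lassonde [3]. Formula (5) is, in other notation, Minty's evaluation of his auxiliary function on the diagonal. Our contribution is the short route through these ideas, in which the extra inequality is simply the one belonging to an extra vertex placed at the origin.

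## 2. RESULTS

For a finite nonempty set $I$, let

$$\mathbf D_I=\Big\{\lambda\in R^I:\ \lambda_i\geqslant 0,\ \sum_{i\in I}\lambda_i=1\Big\}.$$

For nonempty $J\subset I$, we identify $\mathbf D_J$ with the face of $\mathbf D_I$ on which the coordinates outside $J$ vanish.

LEMMA 1. *Let $f_i$ $(i\in I)$ be continuous concave real functions on $\mathbf D_I$ such that*

$$\sum_{i\in I}\lambda_i f_i(\lambda)\geqslant 0\qquad\text{for all }\lambda\in\mathbf D_I. \tag{1}$$

*Then there is a point of $\mathbf D_I$ at which all the $f_i$ are nonnegative.*

*Proof.* We use induction on the size of $I$. Let $\min_i f_i$ attain its maximum $m$ at $\lambda$, and suppose that $m<0$. The nonempty set $J=\{i: f_i(\lambda)=m\}$ is not all of $I$, since the sum in (1) would then equal $m$. (When $I$ has one element, this is already a contradiction.) The functions $f_i$ $(i\in J)$ satisfy (1) on the face $\mathbf D_J$, so by induction they are all nonnegative at some point $\mu$ of that face.

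Consider the point $(1-t)\lambda+t\mu$ for small $t>0$. There $f_i\geqslant(1-t)m>m$ for $i\in J$ by concavity, and $f_i>m$ for $i\notin J$ by continuity. This contradicts the maximality of $m$. ∎

The following is Theorem 1 of [8], with its hypotheses and both conclusions unchanged.

THEOREM 1 (Minty). *Let $X,Y,Z$ be real linear spaces, $\langle\ ,\ \rangle$ a real bilinear form on $X\times Y$, and $L,P:Z\to X$ and $M,Q:Z\to Y$ linear mappings. Suppose that the quadratic forms*

$$\mathbf Q_1(z)=-\langle Pz,Qz\rangle,\qquad \mathbf Q_2(z)=\langle Lz-Pz,\ Mz-Qz\rangle$$

*are positive semidefinite, and that $z_1,\dots,z_n\in Z$ $(n\geqslant1)$ satisfy $\langle L(z_i-z_j),M(z_i-z_j)\rangle\geqslant0$ for all $i,j$. Write $z=\sum_{i=1}^n\lambda_iz_i$.*

(A) *There are $\lambda_1,\dots,\lambda_n\geqslant0$ with sum at most $1$ such that*

$$\langle Lz_i-Pz,\ Mz_i-Qz\rangle\geqslant0\qquad(i=1,\dots,n), \tag{2}$$

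$$\sum_{j=1}^n\lambda_j\langle Lz_j,Mz_j\rangle+\mathbf Q_1(z)\leqslant0. \tag{3}$$

(B) *There are $\lambda_1,\dots,\lambda_n\geqslant0$ with sum equal to $1$ such that* (2) *holds.*

*Proof.* Adjoin the point $z_0=0$. For $\lambda\in\mathbf D_{\{0,\dots,n\}}$, put $u_i=Lz_i-Pz$ and $v_i=Mz_i-Qz$ $(i=0,\dots,n)$, and define

$$f_i(\lambda)=\langle u_i,v_i\rangle\quad(i\geqslant1),\qquad f_0(\lambda)=\langle u_0,v_0\rangle-\sum_{j=1}^n\lambda_j\langle Lz_j,Mz_j\rangle .$$

Then (2) says that $f_1,\dots,f_n\geqslant0$. Since $\langle u_0,v_0\rangle=-\mathbf Q_1(z)$, inequality (3) says that $f_0\geqslant0$. Each $f_i$ is an affine function of $\lambda$ minus the positive semidefinite form $\mathbf Q_1(z)$, so it is continuous and concave.

To verify (1), we use the covariance identity

$$\sum_{i=0}^n\lambda_i\langle u_i,v_i\rangle=\Big\langle\sum_{i=0}^n\lambda_iu_i,\ \sum_{i=0}^n\lambda_iv_i\Big\rangle+\sum_{0\leqslant i<j\leqslant n}\lambda_i\lambda_j\langle u_i-u_j,\ v_i-v_j\rangle . \tag{4}$$

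(On the right the mixed terms cancel, and $\langle u_i,v_i\rangle$ has coefficient $\lambda_i\sum_{j=0}^n\lambda_j=\lambda_i$.) The first term on the right is $\mathbf Q_2(z)$. The pairs with $i=0$ contribute $\lambda_0\sum_{j=1}^n\lambda_j\langle Lz_j,Mz_j\rangle$, and moving them to the left gives

$$\sum_{i=0}^n\lambda_if_i(\lambda)=\mathbf Q_2(z)+\sum_{1\leqslant i<j\leqslant n}\lambda_i\lambda_j\langle L(z_i-z_j),M(z_i-z_j)\rangle\geqslant0. \tag{5}$$

Lemma 1 applied to $f_0,\dots,f_n$ gives (A). Applied to $f_1,\dots,f_n$ on the face $\lambda_0=0$, it gives (B). ∎

## 3. COROLLARIES

The four corollaries in [8, Section 3] are specializations of Theorem 1 and follow as they do there. We record two other consequences. The first is Minty's Lemma 1, so nothing has been lost by bypassing it.

COROLLARY 1. *Let $A,B,C$ be real bilinear forms on a real linear space $Z$, with $C(w,w)\leqslant0\leqslant(A+B+C)(w,w)$ for all $w$. Let $z_1,\dots,z_n\in Z$ satisfy $A(z_i-z_j,z_i-z_j)\geqslant0$ for all $i,j$. Then there are $\lambda_i\geqslant0$ such that $z=\sum_i\lambda_iz_i$ satisfies*

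$$A(z_i,z_i)+B(z_i,z)+C(z,z)\geqslant0\qquad(i=1,\dots,n).$$

*In addition one may prescribe either* (A) *$\sum_i\lambda_i\leqslant1$ and $\sum_i\lambda_iA(z_i,z_i)\leqslant C(z,z)$, or* (B) *$\sum_i\lambda_i=1$.*

*Proof.* Take $X=Y=Z\times Z$, $Lw=Mw=(w,0)$, $Pw=Qw=(0,-w)$, and

$$\langle(u,v),(u',v')\rangle=A(u,u')+B(u,v')+C(v,v').$$

Then $\langle Lw-Pz,Mw-Qz\rangle=A(w,w)+B(w,z)+C(z,z)$ for all $w,z$. The cases $w=0$, $w=z$ and $z=0$ verify the three hypotheses of Theorem 1, and its conclusions are the ones stated. ∎

The second is von Neumann's Minimax Theorem for matrix games. Thus any self-contained proof of Theorem 1 must also do the work of proving that theorem. Here the work is done in Lemma 1.

COROLLARY 2. *For every real $r\times s$ matrix $G$ there are probability vectors $p\in R^r$ and $q\in R^s$ such that $(G^Tp)_l\geqslant(Gq)_k$ for all $k,l$.*

*Proof.* Take $X=Y=Z=R^r\times R^s$ with the usual inner product. Let $L(p,q)=(-Gq,G^Tp)$, let $P=0$, and let $M=Q$ be the identity. The forms $\mathbf Q_1$, $\mathbf Q_2$ and $\langle Lz,Mz\rangle$ all vanish. Apply Theorem 1(B) to the $rs$ pairs $(e_k,e_l)$ of standard basis vectors. The resulting $z=(p,q)$ is a pair of probability vectors, and (2) reads $(G^Tp)_l-(Gq)_k\geqslant0$. ∎

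## 4. A REMARK ON APPLICATIONS

Variational inequalities often contain an additional convex term, and the proof accommodates one. Under the hypotheses of Theorem 1, let $\varphi:Z\to R$ be convex, and add $\varphi(z_i)-\varphi(z)$ to $f_i$ for $i=0,\dots,n$. The new functions are concave. They are continuous because $\lambda\mapsto\varphi(\sum_i\lambda_iz_i)$ is a finite convex function on $R^{n+1}$, and they satisfy (1) by (5) and Jensen's inequality. Hence both parts of Theorem 1 remain true with the right side of (2) replaced by $\varphi(z)-\varphi(z_i)$ and that of (3) by $\varphi(0)-\varphi(z)$. The passage to infinite systems envisaged in [8] requires topological hypotheses and is not treated here.
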